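\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{\noindent\textbf{Theorem}}
\newtheorem{lemma}{\noindent\textbf{Lemma}}
\newtheorem{corollary}{\noindent\textbf{Corollary}}
\def\done{\hspace*{\fill}\rule{1.8mm}{2.5mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Why Does the Earliest-$n$ Contest Have Exactly One Equilibrium?\\
{\LARGE\itshape -- A Short Proof by Convexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Xu, Zhou,
Mao, Chen and Li on timeliness sensitive crowdsensing: their earliest-$n$ Tullock
contest, with $N\geq2$ contributors and i.i.d.\ joining times, has a unique
Bayesian Nash equilibrium (BNE). Uniqueness follows from one chain of inequalities
at the midpoint of two equilibria. Existence follows from convex separation and
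weak compactness. No payoff is differentiated, no fixed-point theorem is used, and
the contest is not approximated by other games. The joining time distribution is
arbitrary, and the effort $e_0$ of the nature player may be zero, in which case
the payoffs are discontinuous. For i.i.d.\ joining times the argument also covers
the termination time and linearly decreasing strategies. For $e_0>0$ the joining
times need only be independent.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In mobile crowdsensing, a requester pays contributors for measurements that lose
value with time. Contributors arrive at moments that they do not choose, and each
must decide how hard to work without knowing when the others arrive. Xu et
al.~\cite{Xu} model this as a Tullock contest in which a contributor's prize
depends on his private joining time, and in which a \emph{nature} player with a
fixed effort $e_0$ lets the requester keep part of the reward. Their main theorem
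\cite[Theorem~1]{Xu} states that the \emph{earliest-$n$} strategy induces exactly
one Bayesian Nash equilibrium (BNE). This is what makes the requester's choice of
$n$ a well-defined optimization problem.

The proof in \cite{Xu} takes $e_0>0$ and refers both existence and uniqueness to
the literature, chiefly to Wasser~\cite{Wasser}, whose existence result rests on
Athey's theorem on monotone equilibria~\cite{Athey}. The closest general results
are those of Ewerhart~\cite{Ewerhart}, Ui~\cite{Ui}, and Ewerhart and
Quartieri~\cite{EQ}. They obtain uniqueness by Rosen's method~\cite{Rosen}, which
studies the marginal payoffs and their Jacobian. When $e_0=0$, this method needs
extra care near the zero effort profile, where payoffs jump and marginal payoffs
are unbounded. We therefore ask: \emph{can the theorem be read off from the
payoffs themselves?}

It can. The share $e/(e+s)$ is concave in $e$ and convex in $s$. Once each payoff
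is divided by its prize, the sum of all payoffs is concave as well. This structure
is known as \emph{social concavity}~\cite{EMN}, and its link to uniqueness is known
under complete information \cite{HM,HR,Ghosh}. Our contribution is to derive the
whole Bayesian theorem from it, including existence in the discontinuous case.
\begin{itemize}
\item For independent joining times and bounded prizes, uniqueness is proved by
letting each contributor deviate to the midpoint of two equilibria.

\item A separation argument produces a profile whose total regret is at most the
probability $q$ that all efforts, nature's included, vanish. If $e_0>0$, then
$q=0$. If $e_0=0$ and the prizes are positive, each of the $N\geq2$ contributors
has regret at least $q$, so $Nq\leq q$. Either way the profile is a BNE.

\item For i.i.d.\ joining times, this proves \cite[Theorem~1]{Xu} for every
distribution and every $e_0\geq0$. A few more lines cover every common bounded
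prize function, and hence the termination time strategy \cite[Theorem~3]{Xu}.
\end{itemize}

Section~\ref{sec:model} describes the contest and Section~\ref{sec:normal}
normalizes it. Section~\ref{sec:bne} states the theorems and compares the proofs.
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:conclusion}
concludes. The Appendix contains all the proofs.

\section{System Model}
\label{sec:model}

This section recalls the contributors' game of \cite{Xu}, allowing each
contributor his own prize function and joining time distribution.

\subsection{Basic Model}

There are $N\geq2$ contributors with independent joining times
$t_1,\dots,t_N\in[0,\infty)$. The time $t_i$ has law $F_i$ and is the private
\emph{type} of contributor $i$. His prize is $b_i(t_i)$, where
$b_i:[0,\infty)\to[0,b]$ is a Borel function and $b>0$ is a constant. Nature
exerts a fixed effort $e_0\geq0$. For efforts $e_1,\dots,e_N\geq0$, his payoff is
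\begin{equation}
b_i(t_i)\,\frac{e_i}{e_0+e_1+\dots+e_N}-e_i .
\label{eq:payoff}
\end{equation}
Throughout the paper, $0/0=0$.

A \emph{profile} $x=(x_1,\dots,x_N)$ consists of Borel maps from types to efforts.
Inside expectations and probabilities, $x_i$ and $b_i$ stand for $x_i(t_i)$ and
$b_i(t_i)$. Put
\[
X=\sum_{j=1}^N x_j,\qquad S_i=e_0+\sum_{j\neq i}x_j .
\]
Against the other contributors' strategies $x_{-i}$, the expected payoff of type
$t$ from effort $e$ is
\begin{equation}
b_i(t)\,g_i(e)-e,\qquad g_i(e)=\E\Big[\frac{e}{e+S_i}\Big].
\label{eq:interim}
\end{equation}
An effort is \emph{optimal} for this type if it maximizes \eqref{eq:interim} over
$e\geq0$.

\begin{definition}
\emph{(Bayesian Nash Equilibrium)} A profile $x$ is a BNE if, for every $i$, the
effort $x_i(t)$ is optimal for $F_i$-almost every $t$. Profiles that agree almost
surely are identified.
\end{definition}

Corollary~\ref{cor:every} removes the exceptional null sets for the earliest-$n$
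strategy.

\subsection{Reward Discrimination Strategies}

In \cite{Xu} the joining times are i.i.d.\ and all contributors share one prize
function. The \emph{earliest-$n$ strategy}, for $1\leq n\leq N$, uses
\begin{equation}
b_i(t)=b\sum_{k=0}^{n-1}\binom{N-1}{k}p^k(1-p)^{N-1-k},
\label{eq:earliest}
\end{equation}
where $p=\Prob(t_1<t)$. The \emph{termination time strategy} uses
$b_i(t)=b\,\mathbf 1\{t\leq T\}$. The \emph{linearly decreasing strategy} uses
$b_i(t)=\max\{0,b-ht\}$ with $h\geq0$.

\noindent\textbf{Remark 1:} In \eqref{eq:earliest}, the prize is $b$ times the
\emph{probability} of being among the first $n$. This is the game for which
\cite[Theorem~1]{Xu} is stated. Keeping the realized rank inside the expectation
in \eqref{eq:interim} defines a different game, which we do not study.

\section{The Normalized Contest}
\label{sec:normal}

This section replaces the many types of a contributor by a single objective and
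records its convexity properties.

\subsection{Best Responses}

An effort above $b_i(t)$ has a negative payoff, whereas effort $0$ has payoff $0$.
Hence every BNE belongs to
\[
K=\{x:\ 0\leq x_i\leq b_i\ \text{a.s. for all } i\},
\]
a closed, bounded and convex subset of the Hilbert space $\prod_iL^2(F_i)$. For
$x\in K$, divide each payoff by its prize and average:
\[
U_i(x)=\E\Big[\frac{x_i}{e_0+X}-\frac{x_i}{b_i}\Big].
\]
Both fractions lie in $[0,1]$, so small prizes cause no integrability problem.
From now on, deviations $y_i$ satisfy $0\leq y_i\leq b_i$.

\begin{lemma}
\label{lem:br}
\emph{(Best Responses)} Fix $x\in K$ and a contributor $i$.
\begin{itemize}
\item[(a)] Each type has at most one optimal effort.
\item[(b)] A strategy $y_i$ maximizes $U_i(\cdot,x_{-i})$ if and only if $y_i(t)$
is optimal for almost every $t$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:} See part A of the Appendix. \done

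\subsection{Convexity}

Define the total payoff, the probability of no effort, and their sum:
\[
W=\sum_iU_i,\quad q(x)=\Prob(e_0+X=0),\quad \overline W=W+q .
\]
Adding $q$ fills in the discontinuity that $W$ has when $e_0=0$.

\begin{lemma}
\label{lem:convex}
\emph{(Convexity)} On $K$, with the norm topology:
\begin{itemize}
\item[(a)] $U_i$ is concave in $x_i$, and is convex and continuous in $x_{-i}$;
\item[(b)] $W$ is concave, and $\overline W$ is concave and continuous.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:} See part B of the Appendix. \done

The last ingredient is a standard consequence of the minimax theorem~\cite{Fan}.
We include the usual separation argument to keep the proof self-contained.

\begin{lemma}
\label{lem:sep}
\emph{(Separation)} Let $C$ be a nonempty, closed, bounded and convex subset of a
Hilbert space. Let $\Psi:C\times C\to\mathbb R$ be convex and continuous in its
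first argument and concave in its second, with $\Psi(x,x)\leq0$ for all $x$. Then
some $x\in C$ satisfies $\Psi(x,y)\leq0$ for all $y\in C$.
\end{lemma}
\noindent\textbf{Proof:} See part C of the Appendix. \done

\section{Bayesian Nash Equilibrium with Timeliness Sensitivity}
\label{sec:bne}

This section applies the three lemmas to the reward strategies.

\subsection{Earliest-$n$ Strategy}

\begin{theorem}
\label{thm:main}
\emph{(Existence and Uniqueness)} Let $N\geq2$, let the joining times be
independent, and let the prizes $b_i$ be Borel with values in $[0,b]$.
\begin{itemize}
\item[(i)] For every $e_0\geq0$, there is at most one BNE.
\item[(ii)] A BNE exists if $e_0>0$, or if $b_i(t_i)>0$ a.s.\ for all $i$.
\item[(iii)] In particular, for i.i.d.\ joining times with any distribution, the
earliest-$n$ strategy has a unique BNE for all $1\leq n\leq N$ and $e_0\geq0$.
\end{itemize}
\end{theorem}
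\noindent\textbf{Proof:} See part D of the Appendix. \done

\begin{corollary}
\label{cor:every}
\emph{(Every Joining Time)} In case (iii), exactly one profile prescribes an
optimal effort to \emph{every} type of every contributor. It is symmetric, that
is, $x_1=\dots=x_N$.
\end{corollary}
\noindent\textbf{Proof:} See part E of the Appendix. \done

\noindent\textbf{Remark 2:} The hypothesis in (ii) cannot simply be dropped. If
$N=2$, $e_0=0$, $b_1\equiv b$ and $b_2\equiv0$, then contributor 2 exerts no effort
and contributor 1 has no optimal reply.

\noindent\textbf{Remark 3:} Randomized efforts give no further equilibria, since
the proof of Lemma~\ref{lem:br}(a) applies to any law of $S_i$. Nor do the
equilibria change if each contributor receives the share $1/N$ when $e_0+X=0$.
This rule alters \eqref{eq:interim} only at $e=0$, and only if
$b_i(t)\Prob(S_i=0)>0$. In that case a small positive effort beats $0$ under both
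rules.

\subsection{Termination Time and Linearly Decreasing Strategies}

Under these strategies the prize may vanish with positive probability. For
$e_0=0$, symmetry then takes the place of positivity.

\begin{theorem}
\label{thm:common}
\emph{(Common Prize Function)} Let $N\geq2$ and $e_0\geq0$. If the joining times
are i.i.d.\ and all contributors have the same Borel prize function with values in
$[0,b]$, then there is a unique BNE, and it is symmetric.
\end{theorem}
\noindent\textbf{Proof:} See part F of the Appendix. \done

Under the termination time strategy with $\Prob(t_1\leq T)>0$, all types $t\leq T$
face the same problem \eqref{eq:interim}. By Lemma~\ref{lem:br}(a) they have the
same optimal effort. This recovers \cite[Theorem~3]{Xu}.

\subsection{Comparisons}

Beyond basic integration theory, our proof uses two textbook facts. Closed bounded
convex sets in a Hilbert space are weakly compact, and a nonempty closed convex set
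in $\mathbb R^m$ has a point nearest to the origin. The following steps of earlier
proofs are no longer needed.
\begin{itemize}
\item \textbf{An equilibrium existence theorem.} The route of \cite{Xu,Wasser}
checks single crossing and invokes \cite{Athey}, which combines Kakutani's theorem
with a limit of finite-action games. Lemma~\ref{lem:sep} replaces this.

\item \textbf{Marginal payoffs.} The route of \cite{Ewerhart,Ui,EQ} differentiates
expected payoffs and shows that the resulting gradient is monotone. The chain
\eqref{eq:chain} replaces this, and it needs no separate treatment of inactive
types or of the zero profile.

\item \textbf{A limit of auxiliary contests.} The discontinuity is handled in
\cite{Ewerhart} by imposing a minimum effort and letting it tend to zero. The
inequality $Nq\leq q$ replaces this.
\end{itemize}
The works \cite{Ewerhart,Ui,EQ} treat wider classes of payoffs. Our comparison
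concerns the contest \eqref{eq:payoff}.

\section{Related Work}
\label{sec:related}

We group the relevant literature by method.

\textbf{Bayesian contests.} Wasser~\cite{Wasser} proves existence with private
costs and gives a sufficient condition for uniqueness. Ewerhart~\cite{Ewerhart}
proves existence and uniqueness for independent, continuously distributed types.
Ewerhart and Quartieri~\cite{EQ} allow richer information structures, and
Ui~\cite{Ui} treats a BNE as the solution of a variational inequality. General
existence theorems are due to Einy et al.~\cite{Einy} and
Haimanko~\cite{Haimanko}. Haimanko~\cite{Haimanko2} also uses zero-sum games to
prove existence in two-player common-value contests. Existence and uniqueness in
contests of this kind are thus known in substance, and what we offer is a simpler
proof.

\textbf{Convexity methods.} Dividing payoffs by prizes is a standard device, also
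used in \cite{Xu}. Social concavity was introduced by Even-Dar, Mansour and
Nadav~\cite{EMN}, and Hart and Mas-Colell~\cite{HM} connect it to uniqueness. Hwang
and Rey-Bellet~\cite{HR} prove uniqueness in complete information contests from the
convexity of total regret. Ghosh~\cite[Section~4.1]{Ghosh} shows that a socially
concave game with unique best responses has only one equilibrium. Our chain
\eqref{eq:chain} is a direct proof of this principle that needs no continuity. Our
function $\Psi$ is that of Nikaid\^o and Isoda~\cite{NI}, minus $q$. Fl{\aa}m and
Ruszczy\'nski~\cite{FR} study games in which that function is convex--concave.
Controlling discontinuities through the sum of payoffs goes back to Dasgupta and
Maskin~\cite{DM}, and the gain from a tiny effort at the zero profile is a familiar
observation about contests. The step that we have not seen elsewhere is the use of
$W+q$ in the minimax argument, which lets these ideas apply directly to the
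discontinuous Bayesian game.

\section{Conclusion}
\label{sec:conclusion}

For $N\geq2$ contributors with i.i.d.\ joining times, each of the three reward
strategies of \cite{Xu} induces a unique BNE, whatever the distribution and
whatever $e_0\geq0$. Both halves of the statement come from the shape of the share
$e/(e+s)$. A midpoint deviation gives uniqueness, and separation gives existence.

\begin{thebibliography}{99}

\bibitem{Xu} Y.~Xu, Y.~Zhou, Y.~Mao, X.~Chen and X.~Li. Can early joining
participants contribute more? Timeliness sensitive incentivization for
crowdsensing. arXiv:1710.01918, 2017.

\bibitem{Wasser} C.~Wasser. Incomplete information in rent-seeking contests.
\emph{Economic Theory}, 53:239--268, 2013.

\bibitem{Athey} S.~Athey. Single crossing properties and the existence of pure
strategy equilibria in games of incomplete information. \emph{Econometrica},
69:861--889, 2001.

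\bibitem{Ewerhart} C.~Ewerhart. Unique equilibrium in rent-seeking contests with a
continuum of types. \emph{Economics Letters}, 125:115--118, 2014.

\bibitem{Ui} T.~Ui. Bayesian Nash equilibrium and variational inequalities.
\emph{Journal of Mathematical Economics}, 63:139--146, 2016.

\bibitem{EQ} C.~Ewerhart and F.~Quartieri. Unique equilibrium in contests with
incomplete information. \emph{Economic Theory}, 70:243--271, 2020.

\bibitem{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for
concave $n$-person games. \emph{Econometrica}, 33:520--534, 1965.

\bibitem{EMN} E.~Even-Dar, Y.~Mansour and U.~Nadav. On the convergence of regret
minimization dynamics in concave games. In \emph{Proc.\ ACM STOC}, 2009.

\bibitem{HM} S.~Hart and A.~Mas-Colell. Markets, correlation, and regret-matching.
\emph{Games and Economic Behavior}, 93:42--58, 2015.

\bibitem{HR} S.-H. Hwang and L.~Rey-Bellet. Strategic decompositions of normal form
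games: zero-sum games and potential games. arXiv:1602.06648, 2016.

\bibitem{Ghosh} A.~Ghosh. Continuous best-response dynamics in concave games.
arXiv:2612.39751, 2026.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc.\ Natl.\ Acad.\ Sci.\ USA},
39:42--47, 1953.

\bibitem{Einy} E.~Einy, O.~Haimanko, D.~Moreno, A.~Sela and B.~Shitovitz.
Equilibrium existence in Tullock contests with incomplete information.
\emph{Journal of Mathematical Economics}, 61:241--245, 2015.

\bibitem{Haimanko} O.~Haimanko. Bayesian Nash equilibrium existence in (almost
continuous) contests. Discussion Paper 20-13, Monaster Center, Ben-Gurion
University, 2020.

\bibitem{Haimanko2} O.~Haimanko. Equilibrium existence in two-player contests
without absolute continuity of information. Discussion Paper 21-06, Monaster
Center, Ben-Gurion University, 2021.

\bibitem{NI} H.~Nikaid\^o and K.~Isoda. Note on noncooperative convex games.
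\emph{Pacific Journal of Mathematics}, 5:807--815, 1955.

\bibitem{FR} S.~D. Fl{\aa}m and A.~Ruszczy\'nski. Noncooperative convex games:
computing equilibrium by partial regularization. IIASA Working Paper WP-94-042,
1994.

\bibitem{DM} P.~Dasgupta and E.~Maskin. The existence of equilibrium in
discontinuous economic games, I: Theory. \emph{Review of Economic Studies},
53:1--26, 1986.

\end{thebibliography}

\section*{Appendix: Proofs}

We use two properties of $e/(e+s)$ on $e,s\geq0$, with $0/0=0$. It is concave in
$e$, strictly so if $s>0$; for $s=0$ it equals $\mathbf 1\{e>0\}$. It is convex and
continuous in $s$; for $e=0$ it vanishes identically.

\subsection*{\textbf{A. Proof of Lemma~\ref{lem:br}}}

(a) If $b_i(t)=0$, only $e=0$ is optimal. If $b_i(t)>0$, then \eqref{eq:interim} is
strictly concave unless $S_i=0$ a.s. In that remaining case it equals
$b_i(t)\mathbf 1\{e>0\}-e$, which has no maximizer.

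(b) By independence, $U_i(y_i,x_{-i})=\E[g_i(y_i)-y_i/b_i]$. Where $b_i>0$, the
integrand is \eqref{eq:interim} divided by $b_i$. Where $b_i=0$, effort $0$ is both
forced and optimal. This proves ``if''. Conversely, let $y_i$ be a maximizer. For
each rational $e\geq0$, the types with $b_i(t)\geq e$ that strictly prefer $e$ to
$y_i(t)$ form a null set, since otherwise switching them to $e$ would raise $U_i$.
As $g_i$ is continuous on $(0,\infty)$, almost every type finds $y_i(t)$ at least
as good as every effort in $[0,b_i(t)]$. Larger efforts are worse than $0$. \done

\subsection*{\textbf{B. Proof of Lemma~\ref{lem:convex}}}

We have $U_i=\E[x_i/(x_i+S_i)-x_i/b_i]$ and
\[
W=\E\Big[\frac{X}{X+e_0}\Big]-\sum_i\E\Big[\frac{x_i}{b_i}\Big].
\]
If $e_0>0$, then $\overline W=W$. If $e_0=0$, then
$\overline W=1-\sum_i\E[x_i/b_i]$. Each asserted property therefore holds pointwise
for the integrand. Convexity and concavity pass to expectations. So does
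continuity, because the integrands are uniformly bounded and every $L^2$-convergent
sequence has an a.s.\ convergent subsequence. \done

\subsection*{\textbf{C. Proof of Lemma~\ref{lem:sep}}}

The sets $C_y=\{x\in C:\Psi(x,y)\leq0\}$ are closed, bounded and convex, hence
weakly compact. It suffices to show that any finitely many of them,
$C_{y^1},\dots,C_{y^m}$, have a common point. Suppose they do not. Let $H$ be the
convex hull of $y^1,\dots,y^m$, and let
\[
Z=\bigcup_{x\in H}\{z\in\mathbb R^m:\ z_k\geq\Psi(x,y^k)\text{ for all }k\}.
\]
This set is convex, is closed because $H$ is compact, and misses the origin. Its
point $\lambda$ nearest to the origin satisfies
$\lambda\cdot z\geq|\lambda|^2>0$ for all $z\in Z$. Moreover $\lambda\geq0$, since
raising a negative coordinate to $0$ would give a nearer point of $Z$. Put
$\mu_k=\lambda_k/\sum_l\lambda_l$ and $\bar y=\sum_k\mu_ky^k\in H$. Then
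\[
0<\sum_k\mu_k\Psi(\bar y,y^k)\leq\Psi(\bar y,\bar y)\leq0,
\]
a contradiction. \done

\subsection*{\textbf{D. Proof of Theorem~\ref{thm:main}}}

(i) Suppose that $x\neq y$ are BNEs, and let $z=(x+y)/2$. By Lemma~\ref{lem:br},
deviating to $z_i$ from either equilibrium does not raise $U_i$, and strictly
lowers it if $x_i\neq y_i$. With Lemma~\ref{lem:convex}, this gives the
contradiction
\begin{align}
W(x)+W(y)&>\sum_i\big[U_i(z_i,x_{-i})+U_i(z_i,y_{-i})\big]\nonumber\\
&\geq2W(z)\ \geq\ W(x)+W(y).
\label{eq:chain}
\end{align}

(ii) By Lemma~\ref{lem:convex}, the function
\[
\Psi(x,y)=\sum_iU_i(y_i,x_{-i})-\overline W(x)
\]
is convex and continuous in $x$ and concave in $y$. Also $\Psi(x,x)=-q(x)\leq0$.
Take $x\in K$ from Lemma~\ref{lem:sep}, and define the regrets
\[
D_i=\sup_{y_i}U_i(y_i,x_{-i})-U_i(x)\geq0 .
\]
The deviations $y_i$ can be chosen separately, so
\begin{equation}
\sum_iD_i\leq q(x).
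\label{eq:upper}
\end{equation}
If $e_0>0$, then $q(x)=0$. If $e_0=0$, let contributor $i$ play $\delta b_i(t)$ at
those types where $x_i(t)=0$, with $0<\delta<1$. His share never falls, and it
rises from $0$ to $1$ on the event $\{X=0,\ b_i>0\}$. His normalized cost rises by
at most $\delta$. As $\delta$ is arbitrary,
\begin{equation}
D_i\geq\Prob(X=0,\ b_i>0).
\label{eq:lower}
\end{equation}
When all prizes are a.s.\ positive, \eqref{eq:upper} and \eqref{eq:lower} give
$Nq(x)\leq q(x)$, so again $q(x)=0$. In both cases every $D_i$ vanishes, and $x$ is
a BNE by Lemma~\ref{lem:br}(b).

(iii) The term $k=0$ of \eqref{eq:earliest} gives
$b_i(t)\geq b\,\Prob(t_1\geq t)^{N-1}$. The set of $t$ with $\Prob(t_1\geq t)=0$ is
a countable union of null half-lines. Thus $b_i(t_i)>0$ a.s., and (i) and (ii)
apply. \done

\subsection*{\textbf{E. Proof of Corollary~\ref{cor:every}}}

Permuting the contributors maps the BNE $x$ to a BNE, so $x$ is symmetric. If
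$e_0=0$, part D gives $0=q(x)=\Prob(x_1=0)^N$. Hence $S_i>0$ a.s.\ for every
$e_0\geq0$, and $g_i$ is continuous on $[0,\infty)$. Every type therefore has
exactly one optimal effort. As the unique maximizer on $[0,b]$ of a jointly
continuous function, this effort is continuous in $b_i(t)$, and so is Borel in $t$.
Assigning it to every type changes $x$ only on a null set and leaves each $g_i$
unchanged. This gives the required profile. Any other such profile is a BNE, so it
has the same functions $g_i$ and the same effort at every type. \done

\subsection*{\textbf{F. Proof of Theorem~\ref{thm:common}}}

Theorem~\ref{thm:main} gives uniqueness, hence symmetry, and gives existence for
$e_0>0$. Let $e_0=0$, and let $A$ be the event that some prize is positive. On $K$,
the event $X>0$ implies $A$, so
\[
W(x)+\Prob(A,\ X=0)=\Prob(A)-\sum_i\E[x_i/b_i].
\]
Use this continuous affine function in place of $\overline W$ in $\Psi$, and apply
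Lemma~\ref{lem:sep} to the set of symmetric profiles in $K$. We obtain a symmetric
$x$, whose regrets are all equal, with $ND_1\leq\Prob(A,\ X=0)$. Put
$\alpha=\Prob(x_1=0)$ and $\beta=\Prob(b_1=0)\leq\alpha$. The bound
\eqref{eq:lower} did not use positivity of the prizes, so independence gives
\[
N(\alpha-\beta)\alpha^{N-1}\leq ND_1\leq\alpha^N-\beta^N .
\]
The right side equals $(\alpha-\beta)\sum_{k=0}^{N-1}\alpha^{N-1-k}\beta^k$, which
is strictly smaller than the left side if $\beta<\alpha$. Hence $\alpha=\beta$ and
$D_1=0$, and $x$ is a BNE by Lemma~\ref{lem:br}(b). \done

\end{document}
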